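# Minimax estimation over spheres with a nearly square design: the limits of ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation over a sphere of radius $\tau$ in the linear model with $n$ observations, $d$ independent standard Gaussian predictors and standard Gaussian errors. Dicker (2016) showed that ridge regression is asymptotically minimax, uniformly in $\tau$ if $d/n\to\rho\in(0,\infty)\setminus\{1\}$ and for bounded $\tau$ if $\rho=1$. We determine how far this extends. As $d\to\infty$, the ratio of the minimax risk to the ridge risk tends to one if $|n-d|\to\infty$, if $\tau/d\to0$, or if $n<d$ and $\tau/d\to\infty$. Up to passing to subsequences it does so in no other case, and we identify the minimax risk in the remaining regimes. When $\tau/d\to\infty$, the minimax risk is asymptotic to $0.812\ldots\times\tau$ for $n=d$, in every dimension $d\ge3$. For $n=d+1$ it is asymptotic to $d-1+d\log2$, while the ridge risk grows like $d\log(\tau/d)$. Finally, when $d/n\to1$, an estimator that does not know $\tau$ can have vanishing excess risk on all spheres simultaneously if and only if $|n-d|/\sqrt n\to\infty$.

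## 1. Introduction

Suppose that we observe $y\in\mathbb R^n$ and an $n\times d$ matrix $X$ with
$$y=X\beta+\epsilon, \tag{1}$$
where $\beta\in\mathbb R^d$ is unknown and the entries of $X$ and $\epsilon$ are independent $N(0,1)$ variables.

Dicker [2] proved that ridge regression is asymptotically minimax for estimating $\beta$ on a sphere of known radius. If $d/n\to1$, his result covers only bounded radii, and his results on adaptation exclude this case. The proof involves the condition number of $X$, so the restriction might seem technical. We show that it can be weakened a great deal, but not removed. For nearly square designs the sphere and the ball are different statistical problems, and ridge regression can be suboptimal on the sphere by an unbounded factor.

### 1.1. Statement of problem

Let $R(\hat\beta,\beta)=E_\beta\|\hat\beta-\beta\|^2$, with the expectation taken over $X$ and $\epsilon$, and let
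$$r(\tau)=\inf_{\hat\beta}\sup_{\|\beta\|=\tau}R(\hat\beta,\beta).$$
We assume throughout that $n,d\ge3$, and write
$$k=n-d,\qquad v=\tau^2/d,\qquad \mu=1/v,\qquad L=\tau/d .$$
Put $S=X^TX$, $G=(S+\mu I)^{-1}$ and $t_i=\operatorname{tr}(G^i)$. The eigenvalues of $S$ are $\lambda_1\le\dots\le\lambda_d$. The oracle ridge estimator is $\hat\beta_r(\tau)=GX^Ty$. Let $b(X,\tau)$ be the Bayes risk, conditional on $X$, for the uniform prior on the sphere of radius $\tau$.

By Propositions 1 and 3 of [2], the risk of $\hat\beta_r(\tau)$ has a constant value $\mathcal R(\tau)$ on this sphere, and
$$r(\tau)=E\,b(X,\tau)\ \le\ \mathcal R(\tau)=E\,t_1. \tag{2}$$
Given $X$, an estimator that is linear in $y$ has the same Bayes risk under the uniform prior as under $N(0,vI)$. Hence $b(X,\tau)\le t_1$, and $\mathcal R(\tau)$ is the minimax risk among all linear estimators. We ask when the two sides of (2) agree asymptotically, and what $r(\tau)$ is when they do not.

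### 1.2. Overview of results

*Section 2: Lower bounds.* We prove a lower bound on $b(X,\tau)$ that involves no condition number. It gives $1-r(\tau)/\mathcal R(\tau)\le18/|k|+9/d$ for every $\tau>0$ and $k\neq0$.

*Section 3: Nearly square designs.* This section contains the main results. For fixed $k$ and $\tau/d\to\infty$, the leading terms are as follows.

| $n-d$ | $r(\tau)$ | $\mathcal R(\tau)$ | limit of $r/\mathcal R$ if also $d\to\infty$ |
|---|---|---|---|
| $k\ge2$ | $(d-1)/k$ | $d/(k-1)$ | $1-1/k$ |
| $1$ | $d-1+d\log2$ | $d\log(\tau/d)$ | $0$ |
| $0$ | $\gamma\tau$ | $(\pi/2)\alpha_d\tau$ | $2\gamma/\pi\approx0.517$ |
| $k<0$ | $\lvert k\rvert\tau^2/d$ | $\lvert k\rvert\tau^2/d$ | $1$ |

Here $Z,Z'$ are independent standard normal variables, and
$$\gamma=E\operatorname{sech}(ZZ')\approx0.812,\qquad \alpha_d=\sqrt{2/d}\;\frac{\Gamma\{(d+1)/2\}}{\Gamma(d/2)}\to1 .$$
We also find the limit of $r(\tau)/d$ when $k$ is fixed and $\tau/d$ has a finite positive limit. This yields a necessary and sufficient condition for ridge regression to be asymptotically minimax.

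*Section 4: Uniformity and adaptation.* The uniform results of [2] concern differences of risks. For $d/n\to1$, we show that uniform minimaxity in this sense, for the oracle or the adaptive ridge estimator, holds exactly when $|k|\gg\sqrt n$. Below this threshold no estimator adapts uniformly.

All proofs are in the Appendices.

*Note on constants.* The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

### 1.3. Relationship to existing work

The closest results are those of [2] and its precursor [1]. They extend Marchand's comparison [11] of spherical and Gaussian priors from the sequence model to (1). Their bound on $\mathcal R-r$ is infinite for $|n-d|\le1$, and they reach $d/n\to1$ by a monotonicity argument that requires a bounded radius.

Pathak, Wainwright and Xiao [14] give nonasymptotic bounds over balls and ellipsoids for general random designs. Mourtada [12] finds the exact minimax risk without a constraint. Those parameter sets are convex and do not show the effects studied here (see Proposition 1). Yu and Liu [19] and Liu and Yu [10] compare spherical and Gaussian priors in the linear model at the level of free energies. To our knowledge, the failure of ridge regression on spheres as $d\to\infty$, the minimax risks in Section 3 and the threshold in Section 4 are new.

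The tools are classical. Lemma A.1 is a van Trees inequality [5], of the kind developed for manifolds by Jupp [9]. The matrix $M$ in Lemma B.1 is the constrained Cramér–Rao bound of Gorman and Hero [6]. The constant $\log2$ comes from the I-MMSE identity [7]. Our treatment of the smallest Wishart eigenvalue follows Edelman [4]. We also use the hard-edge limit of Ramírez and Rider [15] and the singular value estimates of Szarek [16].

### 1.4. Distributional assumptions

Theorem 1(a) and Lemmas B.1 and B.2 are statements about a fixed design, and use only normality of the errors. The results on $r(\tau)$ use the Wishart distribution of $S$. We make no claim about other predictor distributions or about an unknown error variance.

## 2. Lower bounds

### 2.1. Spheres

**Theorem 1.** *Let $\tau>0$.*

*(a) For every matrix $X$,*
$$b(X,\tau)\ge t_1-3t_2/t_1 .$$

*(b) If $k\ne0$, then*
$$1-\frac{r(\tau)}{\mathcal R(\tau)}\le\frac{18}{|k|}+\frac9d .$$

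*(c) If $|k|\ge3$, then $\mathcal R(\tau)-r(\tau)\le C\max(n,d)/k^2$.*

For $d\le n$, the error term in Theorem 2 of [2] is $(\lambda_d/\lambda_1)t_1/d$. The quantity $t_2/t_1\le\|G\|$ is never larger than this, and it is always at most $v$. For $k\ge2$, part (b) has the best possible order as a bound uniform in $\tau$: by Theorem 2(a) below, its left side tends to $(d+k-1)/(dk)$ as $\tau\to\infty$.

### 2.2. Balls and shells

For comparison, we record that ridge regression is always asymptotically minimax if the radius is slightly uncertain. The proof is the usual truncation of a Gaussian prior, and we claim no novelty for it.

**Proposition 1.** *Suppose that $d\to\infty$, $\delta\to0$ and $\delta\sqrt d\to\infty$. Uniformly in $n$ and $\tau>0$, the minimax risks over the shell $(1-\delta)\tau\le\|\beta\|\le\tau$ and over the ball $\|\beta\|\le\tau$ both equal $\{1+o(1)\}\mathcal R(\tau)$.*

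## 3. Nearly square designs

### 3.1. Large radii

**Theorem 2.** *Fix $k$ and let $L=\tau/d\to\infty$. The following hold uniformly in $d$, which may be fixed or may grow.*

*(a) If $k\ge2$, then*
$$r(\tau)=\frac{d-1}{k}\{1+O(L^{-1/3})\},\qquad \mathcal R(\tau)=\frac d{k-1}\{1+O(L^{-1/3})\}.$$

*(b) If $k=1$, then*
$$r(\tau)=d-1+d\log2+o(d),\qquad \mathcal R(\tau)=d\log L+O(d).$$

*(c) If $k=0$, then*
$$r(\tau)=\gamma\tau\{1+O(L^{-1/4})\},\qquad \mathcal R(\tau)=\frac\pi2\alpha_d\tau\{1+O(L^{-1/4})\}.$$

*(d) If $k<0$, then both $r(\tau)$ and $\mathcal R(\tau)$ equal $|k|v+O(d\log L)=|k|v\{1+o(1)\}$.*

Two effects explain the theorem. First, a large sphere is locally flat, so knowing the radius removes one predictor. The value $(d-1)/k$ is the risk of least squares with $d-1$ predictors.

Second, when $\lambda_1$ is very small, the radius determines the magnitude of the corresponding coordinate of $\beta$ but not its sign. The cost of this ambiguity is negligible for $k\ge2$, equals $d\log2$ for $k=1$, and dominates for $k=0$.

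For fixed $n$ and $d$, it follows that $\sup_\tau r(\tau)<\infty$ exactly when $n\ge d+1$. Linear estimators need $n\ge d+2$. For $n=d$, the Marčenko–Pastur approximation in Corollary 2 of [2] is asymptotic to $\tau$. At these radii it describes neither the minimax risk nor the ridge risk.

### 3.2. Radii proportional to the dimension

For fixed $k$ and $d\to\infty$, the smallest nonzero eigenvalues of $S$, multiplied by $d$, converge jointly in law to random points $0<\Lambda_1<\Lambda_2<\cdots$. This is Theorem 1 of [15], with Dyson index $1$ and parameter $|k|$.

Let $\omega_j,\zeta_j$, $j\ge1$, be independent standard normal variables. For a summable sequence $a=(a_j)$ with entries in $[0,1]$, define
$$D_a=\sum_j\Big\{2\sqrt{a_j(1-a_j)}\,\omega_j\zeta_j+a_j\zeta_j^2\Big\},\qquad \Phi(a)=\sum_ja_j\,E\operatorname{Var}(\zeta_j\mid\omega,D_a).$$
Thus $\Phi(a)$ is the Bayes risk in a Gaussian sequence model in which one quadratic statistic is observed without noise.

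**Theorem 3.** *Fix $k$. Suppose that $d\to\infty$ and $\tau/d\to\ell\in(0,\infty)$. Let $a^*$ consist of $\max(-k,0)$ ones, followed by $(1+\ell^2\Lambda_j)^{-1}$, $j\ge1$. Then*
$$\frac{r(\tau)}d\to\ell^2E\,\Phi(a^*),\qquad \frac{\mathcal R(\tau)}d\to\ell^2E\sum_ja_j^* .$$
*Both limits are finite, and the first is strictly smaller than the second.*

### 3.3. When ridge regression is asymptotically minimax

**Corollary 1.** *Let $d\to\infty$, with $n$ and $\tau>0$ depending on $d$ in any way. Then $r(\tau)/\mathcal R(\tau)\to1$ if and only if there is no subsequence along which $k$ is constant and one of the following holds:*

*(i) $\tau/d\to\ell\in(0,\infty)$;*

*(ii) $k\ge0$ and $\tau/d\to\infty$.*

By Proposition 1, the same condition decides whether the minimax risks over the sphere and the ball are asymptotically equivalent.

## 4. Uniformity and adaptation

The adaptive ridge estimator of [2] is $\check\beta_r=\hat\beta_r(\hat\tau)$, where $\hat\tau^2=(\|y\|^2/n-1)_+$ and $\hat\beta_r(0)=0$.

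**Theorem 4.** *(a) There is an absolute constant $c>0$ such that, if $\kappa=|k|+1\le cd$, then*
$$\sup_\tau\{\mathcal R(\tau)-r(\tau)\}\ge\frac{cd}{\kappa^2},\qquad \inf_{\hat\beta}\sup_{\beta\in\mathbb R^d}\{R(\hat\beta,\beta)-r(\|\beta\|)\}\ge\frac{cd}{\kappa^2}.$$

*(b) If $1/2\le d/n\le2$, $|k|\ge4$ and $n\ge25$, then*
$$\sup_{\beta\in\mathbb R^d}\big|R(\check\beta_r,\beta)-\mathcal R(\|\beta\|)\big|\le C\sqrt n/|k| .$$

Theorems 1(c) and 4 immediately give the following.

**Corollary 2.** *Suppose that $n\to\infty$ and $d/n\to1$. The following are equivalent.*

*(i) $|n-d|/\sqrt n\to\infty$.*

*(ii) $\sup_\tau\{\mathcal R(\tau)-r(\tau)\}\to0$.*

*(iii) $\sup_\beta\{R(\check\beta_r,\beta)-r(\|\beta\|)\}\to0$.*

*(iv) Some sequence of estimators satisfies $\sup_\beta\{R(\hat\beta,\beta)-r(\|\beta\|)\}\to0$.*

So in Proposition 7 of [2], and in the minimaxity assertion of its Corollary 3(a), the assumption $\rho\neq1$ can be replaced by (i), and by nothing weaker.

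## Appendix A

This appendix proves all results except Theorem 2, which is proved in Appendix B. Auxiliary facts are collected in Appendix C. We write $a_j=(1+v\lambda_j)^{-1}$, so that $t_1=v\sum_ja_j$.

**Lemma A.1.** *Fix $X$, and let $\beta$ be uniform on the sphere of radius $\tau$. Let $N$ be a smooth symmetric matrix function on $\mathbb R^d$ with $N(x)x=0$ for all $x$. Put $(\operatorname{div}N)_j=\sum_i\partial_iN_{ij}$. Then, with $N=N(\beta)$,*
$$b(X,\tau)\ge2E\operatorname{tr}N-E\operatorname{tr}(NSN)-E\|\operatorname{div}N\|^2 .$$

*Proof.* Let $\hat\beta$ be the posterior mean, which is bounded, and let $p(y\mid\beta)$ be the likelihood. For fixed $y$, the field $N(\beta)(\hat\beta-\beta)p(y\mid\beta)$ is tangent to every centered sphere. Its divergence therefore integrates to zero over each such sphere. Integrating also over $y$ gives
$$E\langle\hat\beta-\beta,T\rangle=E\operatorname{tr}N,\qquad T=NX^T\epsilon+\operatorname{div}N .$$
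Now use $\|\hat\beta-\beta\|^2\ge2\langle\hat\beta-\beta,T\rangle-\|T\|^2$. ∎

**Proof of Theorem 1.** (a) Put $\alpha=t_2/t_1^2$ and take
$$N=\frac{(\beta^TG\beta)G-G\beta\beta^TG}{vt_1}.$$
Then $E\operatorname{tr}N=t_1(1-\alpha)$ and $\operatorname{div}N=-\mu G(I-G/t_1)\beta$. For symmetric $A$, the uniform prior satisfies
$$E\{(\beta^TA\beta)\beta\beta^T\}=\tfrac d{d+2}v^2\{(\operatorname{tr}A)I+2A\}.$$
It follows that
$$EN^2=\tfrac d{d+2}G^2\{(1+3\alpha)I-2G/t_1-2G^2/t_1^2\}\preceq G^2\{(1+3\alpha)I-2G/t_1\}.$$
Since $G^2/t_1^2\preceq\alpha I$, we also have
$$E\|\operatorname{div}N\|^2=\mu\operatorname{tr}\{G^2(I-G/t_1)^2\}\le\mu\operatorname{tr}\big[G^2\{(1+3\alpha)I-2G/t_1\}\big].$$
Because $(S+\mu I)G^2=G$, the two subtracted terms in Lemma A.1 sum to at most $t_1(1+3\alpha)-2t_2/t_1=t_1(1+\alpha)$. Thus $b\ge t_1(1-3\alpha)$.

(b) We always have $t_2/t_1\le v$, so
$$1-r/\mathcal R\le3\Big/E\sum_ja_j. \tag{3}$$
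If $k<0$, then $\sum_ja_j\ge|k|$ and the claim follows. It is trivial for $k=1,2$.

For $k\ge3$, Lemma C.2 gives $E(t_2/t_1)\le(1+\mathcal R)/(k-2+\mu)$. Jensen's inequality gives $\mathcal R\ge d/(n+\mu)$. Hence
$$1-\frac r{\mathcal R}\le3\,\frac{2+(k+\mu)/d}{k-2+\mu}\le\frac{18}k+\frac9d .$$

(c) For $k\ge3$, Lemma C.1(a) gives $\mathcal R\le d/(k-1)$, and therefore
$$\mathcal R-r\le\frac{3(1+\mathcal R)}{k-2}\le\frac{3(n-1)}{(k-1)(k-2)}. \tag{4}$$

For $k\le-3$, we use the reduction to the row space from Appendix B of [2]. Put $g(\mu)=E\operatorname{tr}(XX^T+\mu I)^{-1}\le n/(|k|-1)$, so that $\mathcal R=|k|v+g(\mu)$. By symmetry, the null-space component of $\beta$ has posterior mean zero, and it contributes $|k|v$ to $r$.

Let $\theta$ be the row-space component. If $\|\theta\|$ is revealed, estimating $\theta$ is the original problem with $n$ and $d$ exchanged. So (4) gives
$$r\ge|k|v+E\,g(n/\|\theta\|^2)-Cd/k^2 .$$
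The variable $\|\theta\|^2/\tau^2$ has a beta distribution, and $E(n/\|\theta\|^2)=\mu(1+\delta)$ with $\delta=2|k|/\{d(n-2)\}$. By convexity of $g$,
$$E\,g(n/\|\theta\|^2)\ge g\{\mu(1+\delta)\}\ge(1-\delta)g(\mu)\ge g(\mu)-9/d .$$
Since $1/d\le d/k^2$, the result follows. ∎

**Proof of Proposition 1.** The risk of $\hat\beta_r(\tau)$ increases with $\|\beta\|$, which gives the upper bound.

For the lower bound, put $\tau'=(1-\delta/2)\tau$ and let $\beta\sim N(0,\tau'^2I/d)$. The probability $p$ that $\beta$ lies outside the shell tends to zero. The posterior covariance has trace $t'\ge(1-\delta)t_1$, and a centered Gaussian vector $\xi$ with this covariance has $E\|\xi\|^4\le3t'^2$.

Anderson's lemma and the inequality $\min(x,z)\ge x-x^2/(4z)$ give, for every estimator and every $K>0$,
$$E\{\|\hat\beta-\beta\|^2\mathbf 1_{\rm shell}\mid X\}\ge E\{\min(\|\xi\|^2,Kt')\mid X\}-Kt'p\ge t'\Big(1-\frac3{4K}-Kp\Big).$$
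Take $K=p^{-1/2}$ and average over $X$. ∎

The next two lemmas concern a Gaussian prior whose norm is revealed.

**Lemma A.2.** *Fix $X$ and let $\beta\sim N(0,vI)$. Then $E\,b(X,\|\beta\|)=v\Phi(a_1,\dots,a_d,0,\dots)$. Moreover, for every nonzero summable sequence $a$ in $[0,1]$,*
$$\sum_ja_j-\Phi(a)\ge\frac{\sum_ja_j^2(1-a_j)}{3\sum_ja_j}. \tag{5}$$

*Proof.* Given its norm, $\beta$ is uniform on a sphere. So $E\,b(X,\|\beta\|)$ is the Bayes risk when $(y,\|\beta\|)$ is observed. In an eigenbasis of $S$,
$$\beta_j=\sqrt v\,\big(\sqrt{1-a_j}\,\omega_j+\sqrt{a_j}\,\zeta_j\big),$$
where the first term is $E(\beta_j\mid y)$. Observing $(y,\|\beta\|)$ is equivalent, up to independent noise, to observing $(\omega,D_a)$. This proves the identity.

Let $V=\operatorname{Var}(D_a\mid\omega)=\sum_i\{4a_i(1-a_i)\omega_i^2+2a_i^2\}$. Regress $\zeta_j$ linearly on $D_a$, conditionally on $\omega$, and apply the Cauchy–Schwarz inequality:
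$$1-E\operatorname{Var}(\zeta_j\mid\omega,D_a)\ge E\frac{4a_j(1-a_j)\omega_j^2}{V}\ge\frac{4a_j(1-a_j)}{E(\omega_j^2V)}\ge\frac{4a_j(1-a_j)}{12\sum_ia_i}.$$
Multiply by $a_j$ and sum. ∎

**Lemma A.3.** *The function $\Phi$ is continuous in the $\ell^1$ norm at every $a$ with at least two positive entries.*

*Proof.* Let $a'\to a$ in $\ell^1$. Then $D_{a'}\to D_a$ in mean square. Fix $j$ and choose $i\ne j$ with $a_i>0$.

Conditionally on $\omega$ and on all coordinates of $\zeta$ except $\zeta_i$, the variable $D_{a'}$ is a quadratic polynomial in $\zeta_i$. Its coefficients converge in probability to those of $D_a$. By Scheffé's lemma, the law of such a polynomial is continuous in total variation wherever its leading coefficient is positive. Hence the law of $(\omega,\zeta_j,D_{a'})$ converges in total variation to that of $(\omega,\zeta_j,D_a)$.

The minimum mean squared error for a bounded target is continuous in total variation. Truncating $\zeta_j$ changes the square root of that error by at most the $L^2$ norm of the part removed, uniformly in $a'$. Thus $E\operatorname{Var}(\zeta_j\mid\omega,D_{a'})$ converges for each $j$. These quantities lie in $[0,1]$, so $\Phi(a')\to\Phi(a)$. ∎

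**Proof of Theorem 3.** Since $v\lambda_j=L^2d\lambda_j$, any finite number of the $a_j$ converge jointly in law to the corresponding $a_j^*$. By Lemma C.1(a),(b), for $\max(0,2-k)\le J<d$,
$$E\sum_{j>J}a_j\le\mu\,\frac{d-J}{k+J-1}\le\frac{1}{L^2(k+J-1)} .$$
Therefore $a\to a^*$ in law in $\ell^1$, and $\sum_ja_j$ is uniformly integrable. This gives the limit of $\mathcal R/d$. By Lemma A.3 and the bound $0\le\Phi(a)\le\sum_j a_j$, it also gives $E\Phi(a)\to E\Phi(a^*)$.

Put $\delta=d^{-1/4}$ and let $\beta^\pm\sim N\{0,(1\pm\delta)vI\}$. The preceding argument applies with $(1\pm\delta)v$ in place of $v$. By Lemma A.2,
$$E\,r(\|\beta^\pm\|)/d\to\ell^2E\Phi(a^*).$$

The function $r(s)/s^2$ is nonincreasing, because rescaling $y$ and adding independent noise simulates any smaller radius. Also $r(s)\le\mathcal R(\tau)$ for $s\le\tau$. Consequently,
$$E\,r(\|\beta^-\|)\ge\frac{r(\tau)}{\tau^2}E\{\|\beta^-\|^2;\ \|\beta^-\|\le\tau\}=\{1-o(1)\}r(\tau),$$
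$$E\,r(\|\beta^+\|)\le(1+\delta)r(\tau)+\mathcal R(\tau)P(\|\beta^+\|<\tau)=r(\tau)+o(d).$$
This proves the limit of $r/d$. The strict inequality follows from (5). ∎

**Proof of Corollary 1.** By passing to subsequences, we may assume that either $|k|\to\infty$, or $k$ is constant and $L$ has a limit in $[0,\infty]$. Theorem 1(b) covers the first case. Theorems 2 and 3 cover the nonzero limits of $L$.

If $k$ is constant and $L\to0$, then $d\lambda_j$ is tight for each $j$, so $a_j\to1$ in probability. Thus $E\sum_ja_j\to\infty$, and (3) applies. ∎

**Proof of Theorem 4.** (a) Take $\tau=d/\kappa$, so that $v=d/\kappa^2$. Lemma C.2 gives $E\sum_ja_j\le2\kappa$. Hence $\sum_ja_j\le8\kappa$ with probability at least $3/4$.

Put $N=\max(n,d)$; we have $N\le2d$ if $c\le1$. Extend $X$ to an $N\times N$ standard Gaussian matrix with singular values $s_1\le\dots\le s_N$. By interlacing, the $j$th smallest nonzero eigenvalue of $S$ lies in $[s_j^2,s_{j+|k|}^2]$.

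Let $J=j_0\kappa$, where $j_0$ is a large absolute integer. If $c$ is small, then $3J\le N/2$. By Lemma C.1(c), with probability at least $3/4$, both $s_J$ and $s_{3J}$ are within constant factors of $J/\sqrt N$. On this event at least $J$ of the numbers $v\lambda_j$ lie in a fixed compact subset of $(0,\infty)$.

The right side of (5) therefore has expectation at least an absolute constant $c_0>0$. For $\beta\sim N(0,vI)$, Lemma A.2 gives
$$E\,r(\|\beta\|)\le\mathcal R(\tau)-c_0v. \tag{6}$$
Every estimator has Bayes risk at least $\mathcal R(\tau)$ under this prior. This proves the second inequality in (a).

For the first, note that $E(d/\|\beta\|^2)=\mu d/(d-2)$. By Jensen's inequality,
$$E\,\mathcal R(\|\beta\|)\ge(1-2/d)\mathcal R(\tau)\ge\mathcal R(\tau)-4\kappa v/d .$$
Combine this with (6), and take $c\le c_0/8$.

(b) Both estimators are orthogonally equivariant, so we may take $\beta$ uniform on the sphere of radius $\tau$. Both lie in the row space of $X$, so their null-space errors agree. The row-space part of the oracle risk is at most $Cn/|k|$, by Lemma C.1(a). By the triangle inequality in $L^2$, it suffices to prove
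$$E\|\check\beta_r-\hat\beta_r(\tau)\|^2\le C/|k|. \tag{7}$$

Put $\hat v=\hat\tau^2/d$, $v_+=(1+\tau^2)/d$ and $V=\|y\|^2/\{n(1+\tau^2)\}\sim\chi_n^2/n$. Then $|\hat v-v|\le v_+|V-1|$ and, for $\lambda\ge0$,
$$(1+\hat v\lambda)(1+\lambda/d)\ge\min(V,1)(1+v_+\lambda).$$
For $\lambda_j>0$, let $y_j$ be the coordinate of $y$ along the corresponding left singular vector, and put $\tilde y_j=y_j/\sqrt{1+v\lambda_j}$. The $j$th coordinate of the difference in (7) has absolute value
$$\frac{|\hat v-v|\sqrt{\lambda_j}\,|y_j|}{(1+v\lambda_j)(1+\hat v\lambda_j)}\le B\frac{|\tilde y_j|}{\sqrt{\lambda_j}},\qquad B=\frac{|V-1|(1+\lambda_d/d)}{\min(V,1)}.$$

We have $E(\tilde y_j^4\mid X)\le3$. Hölder's inequality, chi-squared moments and the bound $E(\lambda_d/d)^{12}\le C$ (see [3]) give $EB^4\le C/n^2$. The left side of (7) is thus at most
$$(EB^4)^{1/2}\Big\{3E\Big(\sum_{\lambda_j>0}\lambda_j^{-1}\Big)^2\Big\}^{1/2}\le\frac Cn\cdot\frac n{|k|},$$
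by Lemma C.1(a). ∎

## Appendix B

This appendix proves Theorem 2. In B.1 and B.2, $X$ is a fixed matrix of rank $d$, the prior is uniform on the sphere, and $b=b(X,\tau)$. Put $\Sigma=S^{-1}$ and $t=\operatorname{tr}\Sigma$. The least squares estimator is $w=\beta+\eta$, where $\eta\sim N(0,\Sigma)$.

### B.1. The flat approximation

Define $M=\Sigma-\Sigma\beta\beta^T\Sigma/(\beta^T\Sigma\beta)$ and $F=E\operatorname{tr}M$. The number $F$ depends on $X$ but not on $\tau$.

**Lemma B.1.** $|b-F|\le Ct(t/v)^{1/6}$.

*Proof.* Let $x=t/v$. Since $b,F\in[0,t]$, we may assume that $x\le1$. Set
$$\delta=x^{1/3},\qquad q=\beta^T\Sigma\beta,\qquad Q=q+\delta vt,\qquad \varphi=q/Q .$$
By Lemma C.4,
$$E(1-\varphi)^2\le E(1-\varphi)=\int_0^\infty\delta e^{-\delta s}Ee^{-sq/(vt)}\,ds\le2\sqrt\delta .$$

For the lower bound, use Lemma A.1 with $N=\varphi M=(q\Sigma-\Sigma\beta\beta^T\Sigma)/Q$. We have $0\preceq M\preceq\Sigma$, $MSM=M$, and
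$$\operatorname{div}N=(\Sigma-tI-2\varphi M)\Sigma\beta/Q .$$
Since $\|\Sigma\beta\|^2\le tq$ and $Q^2\ge4q\delta vt$, it follows that $\|\operatorname{div}N\|^2\le9tx/(4\delta)$. Hence
$$b\ge E\{(2\varphi-\varphi^2)\operatorname{tr}M\}-\frac{9tx}{4\delta}\ge F-Ctx^{1/6}.$$

For the upper bound, let $f(z)=\Sigma z/(z^T\Sigma z+\delta vt)$. Then $\|f\|^2\le1/(4\delta v)$. The derivative of $f$ is $\Sigma/(z^T\Sigma z+\delta vt)-2ff^T$, so $f$ is $(\delta v)^{-1}$-Lipschitz. The estimator $w-f(w)(\|w\|^2-\tau^2)/2$ has error
$$\{\eta-f(\beta)\beta^T\eta\}-\{f(w)-f(\beta)\}\beta^T\eta-\tfrac12f(w)\|\eta\|^2 .$$
The first term has mean square
$$t-E\{(2\varphi-\varphi^2)\|\Sigma\beta\|^2/q\}\le F+2t\sqrt\delta .$$
Because $E\|\eta\|^4\le3t^2$ and $E\beta\beta^T=vI$, the other two terms have mean squares at most $3tx/\delta^2$ and $3tx/(16\delta)$. The triangle inequality in $L^2$ gives $b\le F+Ctx^{1/6}$. ∎

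### B.2. One poorly observed direction

Let $m(s)$ be the minimum mean squared error for estimating a uniform sign $\xi$ from $Y=\sqrt s\,\xi+Z$. The posterior variance is $\operatorname{sech}^2(\sqrt sY)$. The density of $Y$ relative to $N(0,1)$ is $e^{-s/2}\cosh(\sqrt s\,\cdot)$. Therefore
$$m(s)=e^{-s/2}E\operatorname{sech}(\sqrt sZ),\qquad\int_0^\infty m(s^2)\,ds=\gamma\sqrt{\pi/2},\qquad\int_0^\infty m(s)\,ds=2\log2. \tag{8}$$
The last identity holds because the mutual information between $\xi$ and $Y$ has derivative $m(s)/2$ [7] and increases from $0$ to $\log 2$.

Work in an eigenbasis of $S$, and define
$$\Psi(\lambda)=E\{\beta_1^2m(\lambda\beta_1^2)\}\le\min(v,1/\lambda),\qquad U=\sum_{j\ge2}\lambda_j^{-1}.$$

**Lemma B.2.** *(a)* $0\le b-\Psi(\lambda_1)\le C(U+v^{3/4}U^{1/4})$.

*(b)* $b\le U+C\{v^{-1/2}\lambda_1^{-3/2}+(U/\lambda_1)^{1/2}+U(v\lambda_1)^{-1/2}\}$.

*Proof.* If $|\beta_1|,\beta_2,\dots,\beta_d$ are revealed, the posterior mean of $\beta_1$ is $|\beta_1|\tanh(\lambda_1|\beta_1|w_1)$. Its risk is $\Psi(\lambda_1)$. This gives the lower bound in (a).

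For the upper bounds, estimate $\beta_j$ by $w_j$ for $j\ge2$, at total cost $U$. Put
$$A=\tau^2-\sum_{j\ge2}w_j^2=\beta_1^2-\Delta .$$
Write $(\beta_2,\dots,\beta_d)=(\tau^2-\beta_1^2)^{1/2}u'$, where $u'$ is a uniform unit vector independent of $\beta_1$. With $\eta'=(\eta_2,\dots,\eta_d)$,
$$|\Delta|\le\Delta_*:=2\tau|u'^T\eta'|+\|\eta'\|^2,\qquad E\Delta_*^2\le C(vU+U^2).$$

For (a), estimate $\beta_1$ by $\sqrt{A_+}\tanh(\lambda_1\sqrt{A_+}\,w_1)$. The map $s\mapsto s\tanh(sz)$ is 2-Lipschitz for every $z$, and $(\sqrt{A_+}-|\beta_1|)^2\le\Delta_*$. The risk in this coordinate is therefore at most
$$\{\Psi(\lambda_1)^{1/2}+2(E\Delta_*)^{1/2}\}^2 .$$
Now use $\Psi\le v$ and $\sqrt{vU}\le U+v^{3/4}U^{1/4}$.

For (b), estimate $\beta_1$ by $w_1$ if $|w_1|\le T$, and by $(w_1+A/w_1)/2$ otherwise. The respective errors are $\eta_1$ and $(\eta_1^2-\Delta)/(2w_1)$. Conditionally on $(\eta,u')$, the variable $w_1$ has density at most $Cv^{-1/2}$, by Lemma C.4. So the risk in this coordinate is at most
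$$Cv^{-1/2}\{T/\lambda_1+(\lambda_1^{-2}+vU+U^2)/T\}.$$
Minimize over $T$. ∎

### B.3. Proof of Theorem 2

Now $X$ is random. Note that $v=dL^2$. By the Schur complement formula, $\operatorname{tr}M$ is the trace of the inverse of the compression of $S$ to $\beta^\perp$. This compression is a Wishart matrix of dimension $d-1$ with $n$ degrees of freedom. Lemma C.1(a) gives
$$EF=(d-1)/k,\qquad k\ge1. \tag{9}$$

*Part (a).* By Lemma C.1(a), $Et=d/(k-1)$ and $Et^{7/6}\le C(d/k)^{7/6}$. Hence
$$E\{t(t/v)^{1/6}\}\le C(d/k)L^{-1/3}.$$
The claim for $r$ follows from Lemma B.1 and (9). The claim for $\mathcal R$ follows from $0\le t-t_1\le t\min(1,t/v)\le t(t/v)^{1/6}$.

*Part (b).* The formula for $\mathcal R$ is in Lemma C.3(a). By the same lemma, $\lambda_1$ has density $(d/2)e^{-d\lambda/2}$, and $U\le U'$ for a variable $U'$ independent of $\lambda_1$ with $EU'^{7/6}\le Cd^{7/6}$.

Fix $K>1$ and $\delta\in(0,1)$. For large $L$ we have $K/v<\delta/d$, and we split $Eb$ into three ranges.

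*Range 1: $\lambda_1\le K/v$.* This event has probability at most $K/(2L^2)$, and the density of $\lambda_1$ on it is $(d/2)\{1+O(K/L^2)\}$. By (8), the bound $m(s)\le e^{-s/2}$ and Lemma C.4,
$$\int_0^{K/v}\Psi(\lambda)\,d\lambda=2\log2-E\int_{K\beta_1^2/v}^\infty m(s)\,ds=2\log2+O(K^{-1/2}).$$
Since $v^{3/4}d^{1/4}=dL^{3/2}$, Lemma B.2(a) gives
$$E(b;\ \lambda_1\le K/v)=d\{\log2+O(K^{-1/2}+KL^{-1/2})\}.$$

*Range 2: $K/v<\lambda_1\le\delta/d$.* By Lemma B.2(b), the contribution is at most
$$Cd\int_{K/v}^{\delta/d}\Big\{d+v^{-1/2}\lambda^{-3/2}+(d/\lambda)^{1/2}+d(v\lambda)^{-1/2}\Big\}d\lambda\le Cd(K^{-1/2}+\delta^{1/2}).$$

*Range 3: $\lambda_1>\delta/d$.* Here $t\le d/\delta+U'$, so Lemma B.1 gives
$$E(|b-F|;\ \lambda_1>\delta/d)\le Cd\,\delta^{-7/6}L^{-1/3}.$$
Letting $\tau\to\infty$ with $X$ fixed in Lemmas B.1 and B.2(b) shows that $F\le U+C(U/\lambda_1)^{1/2}$. Hence $E(F;\lambda_1\le\delta/d)\le Cd\delta^{1/2}$. By (9), this range contributes
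$$d-1+O(d\delta^{1/2}+d\delta^{-7/6}L^{-1/3}).$$

Add the three contributions. Let $L\to\infty$, and then let $K\to\infty$ and $\delta\to0$. All bounds are uniform in $d$, so part (b) follows.

*Part (c).* Put $s=\sqrt{\lambda_1}$, $A_d=\alpha_d\sqrt d$ and $s_0=L^{1/4}/\sqrt v$. Then $A_d/s_0\le\tau L^{-1/4}$. By Lemma C.3(b), the density of $s$ is at most $A_d$, and it equals $A_d\{1+O(L^{-3/2})\}$ on $[0,s_0]$.

Lemmas C.1(b) and C.3(a) give
$$E\sum_{j\ge2}(\lambda_j+\mu)^{-1}\le Cd\log L=O(\tau L^{-1/4}). \tag{10}$$
Since $b\le t_1$, it follows that
$$E(b;\ s>s_0)\le A_d/s_0+Cd\log L=O(\tau L^{-1/4}).$$
Lemmas B.2(a) and C.3(b) give
$$0\le E\{b-\Psi(s^2);\ s\le s_0\}\le CA_ds_0(d+dL^{3/2})=O(\tau L^{-1/4}).$$
Because $\Psi(s^2)\le s^{-2}$, we conclude that
$$r(\tau)=\{1+O(L^{-3/2})\}A_d\int_0^\infty\Psi(s^2)\,ds+O(\tau L^{-1/4}).$$

By (8), the integral equals $\gamma\sqrt{\pi/2}\,E|\beta_1|$. The constant $A_d$ is the expected norm of a standard Gaussian vector in $\mathbb R^d$, so $A_dE|\beta_1|=\tau\sqrt{2/\pi}$. The leading term is therefore $\gamma\tau$.

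For $\mathcal R$, use (10), the same bounds on the density of $s$, and
$$A_d\int_0^\infty(s^2+\mu)^{-1}ds=\frac\pi2\alpha_d\tau .$$

*Part (d).* The null space contributes $|k|v$ to both risks. The remaining part of $\mathcal R$ is $E\operatorname{tr}(XX^T+\mu I)^{-1}$. It can only increase if $X$ is cut down to $n+1$ columns, so it is at most $Cd\log L$ by Lemma C.3(a). ∎

## Appendix C

Write $W_{N,p}=Z^TZ$, where $Z$ now denotes an $N\times p$ standard Gaussian matrix with $N\ge p$. The ordered eigenvalues of $W_{N,p}$ have density ([13], Corollary 3.2.19)
$$K_{N,p}\prod_j\lambda_j^{(N-p-1)/2}e^{-\lambda_j/2}\prod_{i<j}(\lambda_j-\lambda_i),\qquad K_{N,p}=\frac{\pi^{p/2}2^{-Np/2}}{\prod_{j=1}^p\Gamma(\frac{N-j+1}2)\Gamma(\frac j2)}. \tag{11}$$

**Lemma C.1.** *(a) If $N\ge p+2$, then $E\operatorname{tr}W_{N,p}^{-1}=p/(N-p-1)$. If $s\in\{7/6,2\}$ and $N-p+1>2s$, then $E(\operatorname{tr}W_{N,p}^{-1})^s\le C\{p/(N-p+1)\}^s$.*

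*(b) If $X'$ is obtained by deleting $J$ columns of $X$, then $\sum_{j>J}(\lambda_j+\mu)^{-1}\le\operatorname{tr}(X'^TX'+\mu I)^{-1}$.*

*(c) There are absolute constants $c_1,c_2>0$ such that, for $j\le N/2$, the $j$th smallest singular value of an $N\times N$ standard Gaussian matrix lies in $[c_1j/\sqrt N,\,c_2j/\sqrt N]$ with probability at least $1-Ce^{-cj}$.*

*Proof.* Each diagonal entry of $W_{N,p}^{-1}$ is distributed as $1/\chi^2_{N-p+1}$. This and Minkowski's inequality give (a). Part (b) is Cauchy interlacing. Part (c) is due to Szarek [16]; see also Corollary 1.11 of [18]. ∎

**Lemma C.2.** *For every $\tau>0$,*
$$E\sum_ja_j\le|k|+1+d/\tau,\qquad (k-2+\mu)E(t_2/t_1)\le1+\mathcal R(\tau).$$

*Proof.* We use Gaussian integration by parts [17] in the form $E\langle X,H\rangle=E\operatorname{div}H$, for smooth matrix fields $H(X)$ that have polynomial growth together with their derivatives. Direct differentiation gives
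$$\operatorname{div}(XG)=nt_1-\operatorname{tr}(G^2S)-t_1\operatorname{tr}(GS)=(k-1)t_1+\mu(t_1^2+t_2),$$
while $\langle X,XG\rangle=d-\mu t_1$. By Jensen's inequality, $x=\mu\mathcal R=E\sum_ja_j$ satisfies $x^2+(k-1)x\le d\mu=(d/\tau)^2$. This gives the first bound.

Differentiating the two identities in $\mu$ yields $\langle X,XG^2\rangle=t_1-\mu t_2$ and
$$\operatorname{div}(XG^2)=(k-2)t_2-t_1^2+2\mu(t_1t_2+t_3).$$
Since $\nabla t_1=-2XG^2$, we have
$$\operatorname{div}(XG^2/t_1)\ge\operatorname{div}(XG^2)/t_1\ge(k-2)t_2/t_1-t_1 .$$
Taking $H=XG^2/t_1$ proves the second bound. ∎

**Lemma C.3.** *(a) The smallest eigenvalue $\lambda_1$ of $W_{p+1,p}$, $p\ge2$, is exponential with mean $2/p$. It is independent of $U'=\sum_{j\ge2}(\lambda_j-\lambda_1)^{-1}$, and $EU'^{7/6}\le Cp^{7/6}$. For $L\ge2$ and $p\le d$,*
$$E\operatorname{tr}(W_{p+1,p}+\mu I)^{-1}\le Cd\log L,$$
*and for $p=d$ the left side equals $d\log L+O(d)$.*

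*(b) If $n=d$, the density $f$ of $s=\sqrt{\lambda_1}$ satisfies $A_d(1-ds^2)\le f(s)\le A_d$. Moreover, $E(U^h;\,s\le s_0)\le A_ds_0d^h$ for $0<h\le1$ and $s_0>0$.*

*Proof.* (a) Substitute $\nu_j=\lambda_j-\lambda_1$, $j\ge2$, in (11). The density factors into a multiple of $e^{-p\lambda_1/2}$ and the eigenvalue density of $W_{p+2,p-1}$. Lemma C.1(a) then bounds $U'$.

The expected trace is thus $E(\lambda_1+\mu)^{-1}+O(p)$. The first term increases with $p$, and for $p=d$ it equals
$$\frac d2\int_0^\infty\frac{e^{-x}\,dx}{x+1/(2L^2)}=d\log L+O(d).$$

(b) By (11), the joint density of $(s,\lambda_2,\dots,\lambda_d)$ is the eigenvalue density of $W_{d+1,d-1}$ at $(\lambda_2,\dots,\lambda_d)$, multiplied by
$$\frac{2K_{d,d}}{K_{d+1,d-1}}\,e^{-s^2/2}\prod_{j\ge2}(1-s^2/\lambda_j)_+ .$$
The constant equals $\sqrt2\,\Gamma\{(d+1)/2\}/\Gamma(d/2)=A_d$. The remaining factor lies between $1-s^2(U+1/2)$ and $1$. Under the law of $W_{d+1,d-1}$, the mean of $U$ is $d-1$. Both claims follow, the second by Jensen's inequality. ∎

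**Lemma C.4.** *Let $\beta$ be uniform on the sphere of radius $\tau$. Then $\beta_1$ has density at most $Cv^{-1/2}$. For every nonzero positive semidefinite $A$ and every $s\ge0$,*
$$E\exp\{-s\beta^TA\beta/(v\operatorname{tr}A)\}\le(1+2s)^{-1/2}.$$

*Proof.* The density of $\beta_1/\tau$ is proportional to $(1-x^2)^{(d-3)/2}$, and its maximum is at most $C\sqrt d$.

For the second claim, write $\beta=\tau z/\|z\|$ with $z\sim N(0,I)$. Apply Jensen's inequality to $\|z\|^2$, which is independent of $\beta$ and has mean $d$. The left side is at most
$$E\exp(-sz^TAz/\operatorname{tr}A)=\det(I+2sA/\operatorname{tr}A)^{-1/2}\le(1+2s)^{-1/2}.\qquad∎$$

## References

[1] Dicker, L.H. (2012). Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.

[2] Dicker, L.H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

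[3] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I* 317–366. North-Holland.

[4] Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* **9** 543–560.

[5] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[6] Gorman, J.D. and Hero, A.O. (1990). Lower bounds for parametric estimation with constraints. *IEEE Trans. Inform. Theory* **36** 1285–1301.

[7] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[8] Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

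[9] Jupp, P.E. (2010). A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.* **101** 1814–1825.

[10] Liu, J. and Yu, Z. (2026). TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577.

[11] Marchand, E. (1993). Estimation of a multivariate mean with constraints on the norm. *Canad. J. Statist.* **21** 359–366.

[12] Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

[13] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

[14] Pathak, R., Wainwright, M.J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* **52**; arXiv:2303.12613.

[15] Ramírez, J.A. and Rider, B. (2009). Diffusion at the random matrix hard edge. *Comm. Math. Phys.* **288** 887–906.

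[16] Szarek, S.J. (1991). Condition numbers of random matrices. *J. Complexity* **7** 131–149.

[17] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[18] Wei, F. (2016). Upper bound for intermediate singular values of random matrices. arXiv:1606.03931.

[19] Yu, Z. and Liu, J. (2025). Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768.
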